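# A SHORT PROOF OF TAMIR'S THEOREM ON LINE SEARCH BY INTERPOLATING POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of Tamir's theorem on line search by interpolation of function values with polynomials of degree $n\ge2$. Suppose the search is carried out near a minimum at which the second and $(n+1)$st derivatives are nonzero, and the ratio of successive errors has a finite limit. Then the order of convergence is the positive root of $x^{n+1}-x^{n-1}-\cdots-x-1$, and these roots increase with $n$ to the Golden Section Ratio. The proof uses no information about the other roots and no theory of difference equations. It needs $n+1$ continuous derivatives rather than $n+2$.

## Introduction

When derivatives are not available, a function of one variable may be minimized by repeatedly moving to a stationary point of a polynomial fitted to its latest values. For quadratics, the order of convergence $1.32\ldots$ goes back to Jarratt [7]; see also Brent [3, Chapter 3]. Tamir [10] determined the order for every degree. Later work admitted derivative values [11] and nonpolynomial interpolants [1].

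These analyses show that each error is asymptotically proportional to a product of earlier errors, so that the logarithms of the errors nearly satisfy a linear recurrence. If the errors are assumed to obey a power law, its exponent follows by substitution, as in Cassel's treatment of a related method [4]. The difficulty is to avoid this assumption. The rigorous derivations known to us do so by controlling the complex roots of the characteristic polynomial, in the manner of Ostrowski [8] and Traub [12]. General results on orders of convergence are given by Potra [9]. In [10] the roots are located by a homotopy to a polynomial studied by Traub. A modified form of a theorem of Ostrowski is then applied, separately for even and odd $n$.

In this note that entire step is replaced by a one-paragraph argument, Lemma 1. The order is the lower limit of the ratios of successive logarithmic errors. Each ratio is nearly a weighted average of earlier ones, so it can be close to the lower limit only if those are close to it too. This device comes from the proof of the renewal theorem by Erdős, Feller and Pollard [6]; we have not seen it applied to the present problem. The reduction to a recurrence follows the plan of [10], shortened by an error formula of the kind given by Dokken and Lyche [5]. Beyond calculus, we use only the basic properties of divided differences.

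The algorithm is the following. Let $\alpha$ be a minimum point of $f$, with $f'(\alpha)=0$. Fix an integer $n\ge2$, an interval $J=[\alpha-L,\alpha+L]$ with $L>0$, and starting points $x_0,\dots,x_n\in J$. For $i\ge n$, let $P_i$ be the polynomial of degree at most $n$ with

$$P_i(x_{i-j})=f(x_{i-j}),\qquad j=0,1,\dots,n, \tag{1}$$

and take as the next iterate any point satisfying

$$P_i'(x_{i+1})=0,\qquad x_{i+1}\in J. \tag{2}$$

As in [10], we call this the Sequential Polynomial Fitting Algorithm (SPFA). Should some nodes coincide, (1) is read in the sense of Hermite; the proofs cover this case without change.

## Convergence and Convergence Orders

Put $e_k=x_k-\alpha$. The notation $a_k\sim b_k$ means $a_k/b_k\to1$.

**DEFINITION.** If $e_k\to0$, its *order of convergence* is the supremum of those $t\ge0$ for which $\limsup_{k\to\infty}|e_{k+1}|/|e_k|^t$ is finite.

*Assumption 1.* The function $f$ has $n+1$ continuous derivatives on $J$, and $f^{(n+1)}(\alpha)\ne0$. There are constants $M_0>0$ and $M_1$ such that $f''\ge M_0$ and $|f^{(n+1)}|/(n+1)!\le M_1$ on $J$, and

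$$\theta=\frac{(n+1)M_1(2L)^n}{M_0L}<1. \tag{3}$$

*Assumption 2.* No $e_k$ is zero, and $e_{k+1}/e_k$ tends to a finite limit $\beta$.

Assumption 2 is the same as in [10]. Assumption 1 is weaker than its counterpart there, which requires $n+2$ continuous derivatives and whose inequality (7) implies $\theta<\tfrac12$. The following statement therefore contains Theorem 1 of [10].

**THEOREM 1.** *Let $n\ge2$. The polynomial*

$$C_n(x)=x^{n+1}-\sum_{j=1}^n x^{n-j} \tag{4}$$

*has exactly one positive root $\sigma_n$. If Assumptions 1 and 2 hold, the SPFA converges to $\alpha$ with order $\sigma_n$. The roots $\sigma_n$ increase strictly with $n$ and tend to $\tau=(1+\sqrt5)/2$.*

The assertions about $\sigma_n$ alone are checked in Appendix B. To find the order, we first record that the iteration can always be continued and that it converges. The next two theorems are proved in Appendix A and do not use Assumption 2.

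**THEOREM 2.** *Under Assumption 1, if $x_i,\dots,x_{i-n}\in J$, then $P_i'$ has a zero in $J$.*

**THEOREM 3.** *Under Assumption 1, every sequence generated by the SPFA converges to $\alpha$ and satisfies*

$$|e_{i+1}|\le\theta L^{1-n}\ell_i^{\,n},\qquad\text{where}\quad \ell_i=\max\{|e_{i+1}|,|e_i|,\dots,|e_{i-n}|\}. \tag{5}$$

Both follow from one identity, also derived in Appendix A. Let $\pi_i(x)=\prod_{j=1}^n(x-x_{i-j})$, a product that omits the newest node $x_i$. For $x\in J$,

$$f'(x)-P_i'(x)=a\,\pi_i(x)+b\,(x-x_i)\,\pi_i'(x), \tag{6}$$

where $a$ and $b$ are values of $f^{(n+1)}/(n+1)!$ at points of the smallest interval containing $x,x_i,\dots,x_{i-n}$.

Now let both assumptions hold. If $\beta\neq0$, then $\ell_i=O(|e_{i+1}|)$, and (5) gives $1=O(|e_{i+1}|^{n-1})$, contrary to $e_i\to0$. Hence $\beta=0$, and so

$$x_{i+1}-x_{i-j}\sim-e_{i-j},\qquad j=0,1,\dots,n.$$

For large $i$, equation (6) at $x=x_{i+1}$ reads

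$$f'(x_{i+1})=\pi_i(x_{i+1})\left\{a+b\sum_{j=1}^n\frac{x_{i+1}-x_i}{x_{i+1}-x_{i-j}}\right\}.$$

Each fraction is asymptotic to $e_i/e_{i-j}$ and thus tends to zero, while $a$ and $b$ tend to $f^{(n+1)}(\alpha)/(n+1)!$. Since $f'(x_{i+1})\sim f''(\alpha)e_{i+1}$, we obtain

$$e_{i+1}\sim A\,e_{i-1}e_{i-2}\cdots e_{i-n},\qquad A=\frac{(-1)^nf^{(n+1)}(\alpha)}{(n+1)!\,f''(\alpha)}\neq0. \tag{7}$$

Set $u_k=-\ln|e_k|$. Then $u_k\to\infty$, and $u_k$ is eventually increasing because $\beta=0$. Taking logarithms in (7) gives

$$u_k=\sum_{j=2}^{n+1}u_{k-j}+O(1). \tag{8}$$

**LEMMA 1.** *Let $n\ge2$, and let $\{u_k\}$ be an eventually increasing sequence that tends to infinity and satisfies (8). Then $p=\liminf u_{k+1}/u_k$ is a positive root of $C_n$.*

PROOF. Put $r_k=u_{k+1}/u_k$. By monotonicity and (8), $1\le r_k\le n+1$ for large $k$, so $1\le p<\infty$. Subtract $p$ times (8) from the same relation at index $k+1$, and divide by $u_k$:

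$$r_k-p=\sum_{j=2}^{n+1}\frac{u_{k-j}}{u_k}\,(r_{k-j}-p)+o(1). \tag{9}$$

For large $k$ the weights $u_{k-j}/u_k$ lie between $(n+1)^{-(n+1)}$ and $1$. By the definition of $p$, each term of the sum therefore has a nonnegative lower limit. Let $K$ be any infinite set of indices along which $r_k\to p$. Along $K$ the sum tends to zero, hence so does each of its terms. As the weights are bounded away from zero and $n\ge2$, we get $r_{k-2}\to p$ and $r_{k-3}\to p$ along $K$. The argument can thus be repeated with the shifted sets $K-2$ and $K-3$. Every integer $m\ge2$ is a sum of twos and threes, so $r_{k-m}\to p$ along $K$ for each fixed $m\ge2$. Consequently, along $K$,

$$\frac{u_{k-1-j}}{u_{k-1}}=\frac1{r_{k-2}\,r_{k-3}\cdots r_{k-1-j}}\to p^{-j},\qquad j=2,\dots,n+1.$$

Write (8) at index $k-1$, divide by $u_{k-1}$, and pass to the limit along $K$. The result is $1=\sum_{j=2}^{n+1}p^{-j}$, that is, $C_n(p)=0$. ∎

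By Lemma 1 and the uniqueness of the positive root, $\liminf r_k=\sigma_n$. Now

$$\frac{|e_{k+1}|}{|e_k|^t}=\exp\{u_k(t-r_k)\},$$

which tends to zero if $t<\sigma_n$ and is unbounded if $t>\sigma_n$. The order of convergence is therefore $\sigma_n$. Together with Appendix B, this proves Theorem 1. ∎

We close with two remarks. First, the proof of Lemma 1 applies equally to $\limsup r_k$, the terms in (9) then having nonpositive upper limits. Thus, under Assumptions 1 and 2, $\ln|e_{k+1}|/\ln|e_k|\to\sigma_n$. Second, the root analysis in [10] also yields an asymptotic expansion of $\ln|e_k|$. This is not part of the theorem and is not recovered here. Nor do we address the conjecture in [10] that Assumption 2 can be dropped.

## Appendix A. The Interpolation Error and the Convergence of the Iterates

We use the following standard facts (see [2]). Let $f\in C^{n+1}(J)$, and let all arguments lie in $J$, repetitions being allowed. Divided differences are symmetric in their arguments and satisfy

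$$f[x,z_1,\dots,z_n]-f[z_0,z_1,\dots,z_n]=(x-z_0)\,f[x,z_0,\dots,z_n],$$

$$\frac{d}{dx}f[x,z_1,\dots,z_n]=f[x,x,z_1,\dots,z_n].$$

A divided difference with $n+2$ arguments equals $f^{(n+1)}(\xi)/(n+1)!$ for some $\xi$ in the smallest interval containing them.

PROOF OF (6). Write $z_j=x_{i-j}$, and let $Q$ be the polynomial of degree less than $n$ interpolating $f$ at $z_1,\dots,z_n$. Newton's formula gives $f(x)=Q(x)+f[x,z_1,\dots,z_n]\pi_i(x)$ and $P_i(x)=Q(x)+f[z_0,\dots,z_n]\pi_i(x)$. Hence

$$f(x)-P_i(x)=\bigl(f[x,z_1,\dots,z_n]-f[z_0,\dots,z_n]\bigr)\,\pi_i(x).$$

The product rule yields (6), with $a=f[x,x,z_1,\dots,z_n]$ and $b=f[x,z_0,\dots,z_n]$. ∎

Suppose $x$ and all the nodes are within $\ell\le L$ of $\alpha$. Then $|\pi_i(x)|\le(2\ell)^n$ and $|(x-x_i)\pi_i'(x)|\le n(2\ell)^n$, so (6) and (3) give

$$|f'(x)-P_i'(x)|\le(n+1)M_1(2\ell)^n=\theta M_0L^{1-n}\ell^{\,n}. \tag{A.1}$$

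PROOF OF THEOREM 2. We have $f'(\alpha-L)\le-M_0L$ and $f'(\alpha+L)\ge M_0L$. By (A.1) with $\ell=L$, $|f'-P_i'|<M_0L$ on $J$. Hence $P_i'$ has opposite signs at the two ends of $J$. ∎

PROOF OF THEOREM 3. Take $x=x_{i+1}$ and $\ell=\ell_i$ in (A.1). Since $P_i'(x_{i+1})=0$ and $|f'(x_{i+1})|\ge M_0|e_{i+1}|$, we obtain (5). As $\ell_i\le L$, it follows that $|e_{i+1}|\le\theta\ell_i$. The finite number $\lambda=\limsup|e_i|=\limsup\ell_i$ therefore satisfies $\lambda\le\theta\lambda$, so $\lambda=0$. ∎

## Appendix B. The Positive Root of the Indicial Equation

For $x>0$ write $C_n(x)=x^{n+1}(1-\phi_n(x))$, where $\phi_n(x)=\sum_{j=2}^{n+1}x^{-j}$. The continuous function $\phi_n$ decreases strictly from $\infty$ to $0$, so it takes the value $1$ at exactly one point $\sigma_n$. Since $\phi_{n+1}>\phi_n$, we have $\sigma_{n+1}>\sigma_n$.

For $x>1$, $\phi_n(x)$ increases strictly with $n$ to $1/(x^2-x)$. This limit equals $1$ at $x=\tau$, so $\sigma_n<\tau$. It exceeds $1$ when $1<x<\tau$, so for each such $x$ we have $\sigma_n>x$ for all large $n$. Hence $\sigma_n\to\tau$. ∎
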